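# Nearly Tight Regret Bounds for Prices and Ranked Promotions under a Common Price Sensitivity

Claude

*Autonomous unpublished manuscript*

## Abstract

A retailer facing unknown logit demand prices $K$ products and assigns them to promotion spots of known visibility $1=v_1\ge\dots\ge v_J>0$. Jain et al. (2024) bound the Bayesian regret of Thompson Sampling for such problems by $\tilde O(K\sqrt{\kappa T})$, where $T$ is the horizon and $\kappa$ is a curvature constant. We determine how far this bound can be lowered when $J\le K/6$, the products share one unknown price sensitivity, markups are nonnegative and bounded, and promotion effects and total attractiveness are bounded. For every visibility profile, the minimax regret equals, up to logarithmic factors,

$$\max_{j\le J}\ \min\Big\{Tv_j,\ \sqrt{jT},\ \frac{(jv_jT)^{2/3}}{(v_1+\dots+v_j)^{1/3}}\Big\}.$$

The worst-case Bayesian regret of Thompson Sampling is, to the same precision, this expression with its third term deleted. Neither formula involves $K$ or $\kappa$. On layouts that grow with the horizon, the two can differ by a factor of $T^{1/12}$, which is the largest possible gap up to logarithms. The gap is closed by occasionally moving minor products into the most visible spots.

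## 1 Introduction

The category page of an online store has a few prominent places and many modest ones. There may be one banner, a row of featured tiles, and a long run of small badges. A product that receives none of these is still for sale. The retailer has to decide what each product costs and which product goes where, usually without knowing how strongly any of them responds to exposure.

Jain et al. (2024) formulate this problem with a multinomial logit model and propose Thompson Sampling for it. Their framework includes rank-ordered spots, and they prove a Bayesian regret bound of $\tilde O(K\sqrt{\kappa T})$. Their $\kappa$ is at least $K$, because some product has a market share below $1/K$. The guarantee is therefore weak in large categories, which they name as a direction for future work. They also advocate *model-based* exploration, in which every action is optimal for some plausible demand model.

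This raises two questions. First, how much of the dependence on category size is really caused by promotions? Second, does a retailer lose anything by exploring only in a model-based way?

In this paper, we answer both questions up to logarithmic factors. We use the version of the model in which all products share one unknown price sensitivity, while each keeps its own unknown intercept and promotion sensitivity. The boundedness assumptions are stated in Section 3.

To see what drives the answer, consider the spots near rank $j$, each with visibility about $v_j$. The retailer has three ways to handle them.

1. It can fill them without learning, at a cost of about $Tv_j$.
2. It can learn by rotating products through them, at a cost of about $\sqrt{jT}$.
3. It can *audition* the contenders in more visible spots. Their response is easier to measure there, but they displace the best sellers. This costs about $(jv_jT)^{2/3}/(v_1+\dots+v_j)^{1/3}$.

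We prove that, in the worst case, every policy pays for the cheapest option at the hardest rank. Model-based policies cannot use the third option on our instances, because no plausible demand model puts a minor product in the banner. They pay for the cheaper of the first two.

In summary, we make three contributions. First, we prove these two lower bounds for every visibility profile. Second, we show that both are tight up to logarithms: Thompson Sampling attains the larger one, and Thompson Sampling with auditions attains the smaller one. Third, we compare the two rates. With a single promotion spot, both are $\sqrt T$. When visibility falls off steeply, Thompson Sampling can be suboptimal by a power of $T$.

## 2 Related Literature

The paper connects two lines of research: learning under logit demand, and the limits of posterior sampling and optimism.

### 2.1 Adaptive Pricing, Assortment and Ranking

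Table 1 lists the closest guarantees. The models differ, so the table compares how regret scales and does not rank algorithms on a single problem.

| Paper | Decisions | Regret |
|---|---|---|
| This paper | Prices and ranked promotions, common price sensitivity | $\tilde\Theta(\Phi_T)$, defined in (3) |
| Jain et al. (2024) | Prices and promotions | $\tilde O(K\sqrt{\kappa T})$ |
| Zhang et al. (2026) | Prices and assortment, $D$ features | $\tilde O(\sqrt{DT})$ |
| Miao and Chao (2021) | Prices and assortment | $\tilde O(\sqrt{KT})$ |
| Grant and Leslie (2020) | Ranked assortment, known position effects | $\tilde\Theta(\sqrt{KT})$ |
| Agrawal et al. (2019); Chen and Wang (2018) | Capacitated assortment | $\tilde\Theta(\sqrt{KT})$ |

*Table 1: Regret under logit demand*

Chen et al. (2026) extend the ranked assortment model from multiplicative to general position effects and prove minimax lower bounds. In assortment models, a product that is not shown cannot be bought. In the promotion model it continues to sell, which reveals whether it is large enough to matter. This is why our rates can be far below $\sqrt{KT}$ even though the model has $2K+1$ unknown parameters. A rate free of $K$ is also known for uncapacitated assortment, where it comes from the optimality of revenue-ordered sets (Chen et al., 2021).

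### 2.2 Informative but Suboptimal Actions

Thompson Sampling and optimism are known to neglect actions that are informative but clearly suboptimal (Russo and Van Roy, 2018; Lattimore and Szepesvári, 2017). Such actions also underlie the $T^{2/3}$ regime of sparse linear bandits (Hao et al., 2020). Closest in spirit, Lagrée et al. (2016) give an asymptotic lower bound for the position-based click model that optimizes over the position in which an inferior item is tested. We contribute the finite-horizon worst-case value of this trade-off for every profile, with and without the restriction to model-based play.

Our lower bound uses the change-of-measure method of Auer et al. (2002). Our upper bound uses the confidence-set analysis of posterior sampling (Russo and Van Roy, 2014), estimation from subsets of logit alternatives (McFadden, 1978), and a standard likelihood inequality for Hellinger distance (Zhang, 2006).

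## 3 Demand Model with Ranked Promotions

### 3.1 Problem Formulation

There are $K$ products and $J\le K/6$ spots with known visibilities $1=v_1\ge\dots\ge v_J>0$. Write $H_j=v_1+\dots+v_j$. Each spot holds at most one product, and each product holds at most one spot. The promotion variable $x_i$ equals $v_j$ if product $i$ holds spot $j$, and zero if it holds none. Let $\mathcal X$ be the set of these vectors. For $J=1$ it is $\{\mathbf 0,\mathbf e_1,\dots,\mathbf e_K\}$, the set used in the simulations of Jain et al. (2024).

Prices are measured as markups over marginal cost, $\mathbf p\in[0,u]^K$. Let $w_i=e^{\alpha_i}$ be the attractiveness of product $i$ at zero markup without promotion, and put

$$\lambda_i^\theta(p,z)=w_i\,e^{-\beta p+\gamma_i z}.$$

In round $t$ the firm displays $(\mathbf p_t,\mathbf x_t)$ and observes a choice $I_t\in\{0,1,\dots,K\}$, where $0$ means no purchase. For $i\ge1$,

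$$\mathbb P_\theta(I_t=i\mid \mathbf p_t,\mathbf x_t,\text{past})=\frac{\lambda_i^\theta(p_{ti},x_{ti})}{1+\sum_k\lambda_k^\theta(p_{tk},x_{tk})}.\tag{1}$$

The expected profit is $R_\theta(\mathbf p,\mathbf x)=\sum_ip_i\,\mathbb P_\theta(I=i\mid\mathbf p,\mathbf x)$. The unknown parameter $\theta=(\alpha_1,\dots,\alpha_K,\beta,\gamma_1,\dots,\gamma_K)$ lies in

$$\Theta=\Big\{\theta:\ \alpha_i\ge-M,\quad \sum_iw_i\le W,\quad \tfrac1W\le\beta\le W,\quad 0\le\gamma_i\le W\Big\}.\tag{2}$$

Here $W\ge9$ and $u\ge W(W+1)$ are fixed constants, while $M\ge\log K$ may grow. The bound on $\sum_iw_i$ keeps the no-purchase probability away from zero. Individual market shares may be very small.

Throughout, $L=\log(KMT)\ge2$. The symbols $\lesssim,\gtrsim,\asymp$ hide constants that depend only on $W$ and $u$, possibly exponentially. A tilde also hides powers of $L$.

### 3.2 Firm's Objective

Let $R^*_\theta=\max_{\mathbf p,\mathbf x}R_\theta(\mathbf p,\mathbf x)$. The regret of an adaptive, possibly randomized, policy is

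$$\mathrm{Reg}_T(\theta)=\mathbb E_\theta\sum_{t=1}^T\big[R_\theta^*-R_\theta(\mathbf p_t,\mathbf x_t)\big].$$

Its Bayesian regret $\mathrm{Reg}_T^B(\Pi)$ is the average of this quantity over a prior $\Pi$ on $\Theta$.

A policy is **model-based for $\Pi$** if every promotion vector it displays is part of an optimal action for some parameter in the support of $\Pi$. Its prices are unrestricted. The class contains exact Thompson Sampling at any temperature, as well as greedy and optimistic rules that select a parameter from the support.

**Problem Statement:** For each visibility profile, find the order of the smallest achievable worst-case regret, and the order of the worst-case Bayesian regret of Thompson Sampling.

## 4 Solution Concept and Its Limits

We first solve the problem with known demand. We then give the lower bounds, followed by an algorithm that meets them. The two rates of interest are

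$$\Phi_T=\max_{j\le J}\min\Big\{Tv_j,\ \sqrt{jT},\ \frac{(jv_jT)^{2/3}}{H_j^{1/3}}\Big\},\qquad \Psi_T=\max_{j\le J}\min\big\{Tv_j,\ \sqrt{jT}\big\}.\tag{3}$$

They satisfy $\sqrt T\le\Phi_T\le\Psi_T\le\min\{T,\sqrt{JT}\}$, where the first inequality comes from $j=1$.

### 4.1 Optimal Prices and Promotions under Known Demand

Let $Z(\mathbf x)=\sum_iw_ie^{\gamma_ix_i}$. The next lemma is the classical equal-markup property (Aydin and Ryan, 2000; Li and Huh, 2011).

**Lemma 1.** *For fixed $\mathbf x$, the largest profit is the solution $\rho$ of $\beta\rho e^{\beta\rho}=Z(\mathbf x)/e$. It is attained only by giving every product the markup $\rho+1/\beta$, which lies in $[0,u]$.*

Proof: See Appendix A.

An optimal promotion vector therefore maximizes $Z$, which is a linear assignment problem.

### 4.2 Lower Bounds

**Theorem 1.** *In the model of Section 3, the following hold for every profile and every $T$, with an absolute constant $c>0$.*

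1. *There is a finitely supported prior on $\Theta$ under which every policy has Bayesian regret at least $c\,\Phi_T/L^3$.*
2. *There is a finitely supported prior $\Pi$ on $\Theta$ under which every policy that is model-based for $\Pi$ has Bayesian regret at least $c\,\Psi_T/L^3$. In particular, this holds for Thompson Sampling.*

Proof: See Appendix B.

Under both priors the firm knows $\beta$ and all the intercepts. Only promotion sensitivities are uncertain. The construction fills the best spots with known leaders whose attractiveness increases with the visibility of their spots. Taking a high spot of visibility $v$ away from the leaders then costs an amount that grows like $v^2$. The information gained from that spot also grows like $v^2$, so no high spot offers cheap information.

### 4.3 Thompson Sampling with Auditions

Fix a target loss per customer $\eta\in[\Phi_T/T,1]$, and define

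$$d=\eta^2T\ge1,\qquad m'=\#\{j:v_j>\eta\},\qquad m=\min\{m',\lceil d\rceil\}.$$

We call spots $1,\dots,m$ the *top* spots and spots $m+1,\dots,m'$ the *middle* spots. Any remaining spots have visibility at most $\eta$. For a top spot $k$ and a middle spot $j$, let

$$\pi_{kj}=\frac{\eta}{2L\,j\,v_k}.\tag{4}$$

**Algorithm 1: Thompson Sampling with Auditions**

Input: a prior $\Pi$ and the target $\eta$. For $t=1,\dots,T$:

1. Draw $\theta_t$ from the exact posterior. Let the *proposal* $a_t=(p_t,\mathbf x_t)$ be optimal for $\theta_t$, where $p_t$ is the common markup.
2. Independently draw a matching of top spots to middle spots that contains each pair $(k,j)$ with probability $\pi_{kj}$.
3. For each matched pair $(k,j)$, empty both spots. With probability $1/2$, place the product removed from spot $j$ in spot $k$. Call the resulting promotion vector $\mathbf X_t$.
4. Display $(p_t,\mathbf X_t)$, observe $I_t$, and update the posterior.

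Auditions never alter prices, and their distribution is fixed in advance. If there are no middle spots, Algorithm 1 is ordinary Thompson Sampling.

**Lemma 2.** *The random matching in step 2 exists, and $H_{m'}\le(1+L)^2H_m$. If $\mathbf X$ is produced from $\mathbf x\in\mathcal X$ by steps 2 and 3, then every product satisfies*

$$\mathbb P(X_i=x_i)\ge\tfrac12,\qquad \mathbb E|X_i-x_i|\le\eta.$$

*A product that holds middle spot $j$ in $\mathbf x$ also satisfies $\mathrm{Var}(X_i)\gtrsim jv_j^2/(L^3d)$.*

Proof: See Appendix C.1.

### 4.4 Theoretical Guarantees

**Theorem 2.** *In the model of Section 3, the following hold for every profile and every $T$.*

1. *For every prior on $\Theta$, Algorithm 1 with $\eta=\Phi_T/T$ has Bayesian regret $\lesssim L^3\Phi_T$.*
2. *For every prior on $\Theta$, exact Thompson Sampling has Bayesian regret $\lesssim L^3\Psi_T$.*
3. *An optimistic version of Algorithm 1 has $\mathrm{Reg}_T(\theta)\lesssim L^3\Phi_T$ for every $\theta\in\Theta$.*

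Proof: See Appendix C.

Together, the two theorems give

$$\inf_{\text{policies}}\ \sup_{\theta\in\Theta}\mathrm{Reg}_T(\theta)=\tilde\Theta(\Phi_T),\qquad \sup_\Pi\ \mathrm{Reg}_T^{B}(\Pi)=\tilde\Theta(\Psi_T)\ \text{ for Thompson Sampling}.$$

**Remark.** The main difficulty in Theorem 2 is that profit depends on the total attractiveness of all $K$ products. Adding up $K$ confidence intervals would cost a factor of $\sqrt K$. Pooling the products is not immediate either, since the promoted set changes over time and may be correlated with the price. The proof shows that at any time, all but $O(d)$ products have been observed often enough outside the top spots to be treated as a single product. The optimistic version serves to establish the minimax rate, and we make no claim about its running time.

## 5 Examples

We now evaluate the two rates for three kinds of page. The calculations are in Appendix D.

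### 5.1 Equally Visible Spots

**Corollary 1.** *If $v_1=\dots=v_J=1$, then $\Phi_T=\Psi_T=\min\{T,\sqrt{JT}\}$.*

Thompson Sampling is therefore optimal up to logarithms for such pages. With one spot, its guarantee on $\Theta$ improves from $\tilde O(K\sqrt{\kappa T})$ to $\tilde O(\sqrt T)$.

### 5.2 Visibility That Decays with Rank

**Corollary 2.** *Fix $q>0$, let $v_j=j^{-q}$, and suppose $J\ge T^{1/(1+2q)}$. Up to powers of $L$ and constants depending on $q$, the rates are as follows.*

| Decay | Minimax regret | Thompson Sampling, worst prior |
|---|---|---|
| $q\le1$ | $T^{(1+q)/(1+2q)}$ | $T^{(1+q)/(1+2q)}$ |
| $q>1$ | $T^{2q/(4q-1)}$ | $T^{(1+q)/(1+2q)}$ |

The exponents agree exactly when $q\le1$. At $q=2$, the best exponent is $4/7$ and that of Thompson Sampling is $3/5$.

### 5.3 One Banner and Many Badges

**Corollary 3.** *Every profile satisfies $\Psi_T\lesssim L^{1/3}T^{1/12}\Phi_T$. Conversely, let $T=k^6$ for an integer $k\ge2$, and take one spot of visibility $1$ and $k-1$ spots of visibility $k^{-5/2}$. Then $\Phi_T=T^{1/2}$ and $\Psi_T=T^{7/12}$.*

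For this page, take $K=6k$ and $M=\log K$. There is then a prior under which Thompson Sampling loses $\tilde\Omega(T^{7/12})$ while Algorithm 1 loses $\tilde O(T^{1/2})$.

These separations concern layouts that grow with the horizon. For a fixed layout, both rates equal $\sqrt{JT}$ once $T\ge H_J^2/(Jv_J^4)$.

## 6 Conclusion

Under a common price sensitivity and the assumptions of Section 3, the worst-case cost of learning prices and promotions is set by the layout of the page. The number of products enters only through logarithms. For managers, the results support Thompson Sampling when visibility is flat or decays slowly. When a few spots are far more visible than many others, it can pay to lend those spots to products that are known not to belong there.

The lower bounds remain valid in any larger parameter set, including one with product-specific price sensitivities. The upper bounds use the common sensitivity, and we do not claim them without it. Customer features, unknown visibilities, prices below cost, and approximate posterior sampling are also outside our analysis.

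# Appendix

## A Proof of Lemma 1

The difference $R_\theta(\mathbf p,\mathbf x)-\rho$ has the same sign as

$$\sum_i(p_i-\rho)\,w_ie^{\gamma_ix_i-\beta p_i}-\rho.$$

The $i$-th summand is uniquely maximized at $p_i=\rho+1/\beta$. At these prices the display equals $Z(\mathbf x)e^{-1-\beta\rho}/\beta-\rho=0$. Finally, $Z(\mathbf x)\le We^W$ gives $\beta\rho\le W$, so the markup is at most $W(W+1)\le u$. ∎

## B Proof of Theorem 1

All constants in this appendix are absolute. Let $j_*$ attain the maximum defining $\Phi_T$ for part 1, or $\Psi_T$ for part 2. Both rates are at least $\sqrt T$, so $v_{j_*}\ge T^{-1/2}$. Put $b=1+1/L$.

### B.1 Choosing the Contested Spots

**Lemma 3.** *There are integers $r\ge0$ and $n\ge1$ with $r+n\le J$, and a level $h\ge v_{j_*}/5$, such that*

$$v_j\ge bh\ \ (j\le r),\qquad h\le v_j<bh\ \ (r<j\le r+n),\qquad v_j<h/b\ \ (r+3n<j\le J).$$

*Moreover, $N:=\max\{r+n,\,j_*\}$ satisfies $N\lesssim L^2n$.*

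*Proof.* For $\ell\in\mathbb Z$, let band $\ell$ consist of the spots with visibility in $[v_{j_*}b^\ell,v_{j_*}b^{\ell+1})$, and let $n_\ell$ be its size. Choose $\ell$ to maximize $2^{\min(\ell,0)}n_\ell$. Set $n=n_\ell$ and $h=v_{j_*}b^\ell$, and let $r$ be the number of spots in higher bands.

Since $n_0\ge1$ and $n_\ell\le K$, we have $\ell\ge-\log_2K$. Hence $h\ge v_{j_*}e^{-1/\log2}\ge v_{j_*}/5$. Maximality gives $n_{\ell-1}\le2n$, which completes the three displayed conditions.

Maximality also gives $n_{\ell'}\le n$ for every $\ell'\ge\min(\ell,0)$. These bands contain spots $1,\dots,N$. Bands with $\ell'>L^2$ are empty, because $v_{j_*}\ge T^{-1/2}$ and $\log b\ge1/(2L)$. So only $O(L^2)$ bands contribute to $N$. ∎

### B.2 The Instances

Let $f(z)=e^z-1$, so that $z\le f(z)\le2z$ on $[0,1]$. Set $\beta=1$ and fix $\epsilon\in(0,1]$, to be chosen later. There are three kinds of product.

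- **Leaders.** For $i\le r$, set $w_i=1/N+f(v_i)/H_N$ and $\gamma_i=1$.
- **Candidates.** There are $n$ blocks $B_1,\dots,B_n$ of six products, all with $w_i=1/N$. One product $g_k$ in block $B_k$ has $\gamma_{g_k}=\epsilon$. The other five have $\gamma_i=0$.
- **Others.** Any remaining products have $w_i=1/K$ and $\gamma_i=0$.

There are enough products because $r+6n\le6J\le K$. Every $w_i$ is at least $1/K$, and $\sum_iw_i\le6+2+1$. Hence the instances lie in $\Theta$. The prior chooses each $g_k$ uniformly from $B_k$, independently across blocks. Write $G=\{g_1,\dots,g_n\}$.

Let $\Delta(\mathbf x)=\max_{\mathcal X}Z-Z(\mathbf x)$. Here $Z\le9e$, so the solution of $\rho e^\rho=Z/e$ has derivative in $Z$ bounded below by an absolute constant. By Lemma 1, whatever prices are charged,

$$\mathrm{Reg}_T^B\gtrsim\mathcal D:=\mathbb E\sum_{t=1}^T\Delta(\mathbf x_t).\tag{B1}$$

**Lemma 4.** *Let $S(\mathbf x)$ be the set of candidates with $x_i\ge h/b$. For every $\mathbf x\in\mathcal X$,*

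$$\sum_{i\in G}x_i^2\le4nh^2+2H_N\,\Delta(\mathbf x),\tag{B2}$$

$$\Delta(\mathbf x)\ge\frac{\epsilon h}{N(L+1)}\sum_{k=1}^n\Big[\frac12+\frac{|S(\mathbf x)\cap B_k|}{6}-\mathbf 1\{g_k\in S(\mathbf x)\}\Big].\tag{B3}$$

*If $\mathbf x$ is optimal for some choice of $G$, then every candidate has $x_i\le2h$.*

*Proof.* Write $Z=\sum_iw_i+Z_1+Z_2+Z_3$, where

$$Z_1=\frac1{H_N}\sum_{i\le r}f(v_i)f(x_i),\qquad Z_2=\frac1N\sum_{i\le r}\big[f(x_i)-f(\epsilon x_i)\big],\qquad Z_3=\frac1N\sum_{i\in[r]\cup G}f(\epsilon x_i).$$

Let $\mathbf x^\circ$ place leader $i$ in spot $i$ and the products of $G$ in spots $r+1,\dots,r+n$. Put $\Delta_s=Z_s(\mathbf x^\circ)-Z_s(\mathbf x)$. We show that each $\Delta_s$ is nonnegative, so that $\mathbf x^\circ$ is optimal and $\Delta=\Delta_1+\Delta_2+\Delta_3$. For $\Delta_2$ this holds because $f(z)-f(\epsilon z)$ is nondecreasing.

*Bounding $\Delta_1$.* Let $F$ be the set of spots $j\le r$ that are not held by a leader. Exactly $|F|$ leaders lie outside the first $r$ spots, and each has $x_i<bh$. We use $y(y-y')\ge(y^2-y'^2)/2$, and then the fact that $f(z)^2-z^2$ is increasing:

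$$2H_N\Delta_1\ge\sum_{i\le r}\big[f(v_i)^2-f(x_i)^2\big]\ge\sum_{j\in F}\big[f(v_j)^2-f(bh)^2\big]\ge\sum_{j\in F}(v_j^2-b^2h^2).$$

Each term on the right is nonnegative. A non-leader with $x_i>bh$ holds a spot in $F$, so

$$2H_N\Delta_1\ge\sum_{i>r}(x_i^2-b^2h^2)_+.\tag{B4}$$

*Bounding $\Delta_3$.* Pair the members of $[r]\cup G$ that lie outside the first $r+n$ spots with the spots among the first $r+n$ that no member holds. Each pair contributes a nonnegative amount to $N\Delta_3$. A member with $x_i<h/b$ contributes at least $f(\epsilon h)-f(\epsilon h/b)\ge\epsilon h/(L+1)$.

At most $r+3n$ products have $x_i\ge h/b$. Writing $S=S(\mathbf x)$, at least $(|S|-3n)_+$ leaders therefore have $x_i<h/b$. So the number of members of $[r]\cup G$ below this level is at least

$$|G\setminus S|+(|S|-3n)_+\ \ge\ |G\setminus S|+\frac{|S|-3n}{6}.$$

The right side equals the sum in (B3), which proves (B3). Since $b\le2$ and $\Delta_1\le\Delta$, inequality (B4) gives both (B2) and the last claim. ∎

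### B.3 The Information Argument

Let $\mathbb P_G$ be the law of the history under $G$. Let $\mathbb P_{G,k}$ be its law under the same policy when $\gamma_{g_k}$ is reset to zero. The second law does not depend on which member of $B_k$ is $g_k$.

In one round, the two models differ only in the utility of product $g_k$, by $\delta=\epsilon x_{t,g_k}\le1$. Their Kullback–Leibler divergence is the second-order Taylor remainder of the log-partition function in that utility. The second derivative is at most the purchase probability of $g_k$, which is at most $e/N$ because markups are nonnegative. The divergence is thus at most $2\delta^2/N$.

Let $\mathcal K$ be the average of $\mathrm{KL}(\mathbb P_G\,\|\,\mathbb P_{G,k})$ over $G$ and $k$. The chain rule and (B2) give

$$\mathcal K\le\frac{2\epsilon^2}{nN}\,\mathbb E\sum_t\sum_{i\in G}x_{ti}^2\le\frac{8\epsilon^2h^2T}{N}+\frac{4\epsilon^2H_N}{nN}\,\mathcal D.\tag{B5}$$

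For a model-based policy, the last claim of Lemma 4 removes the second term.

For $g\in B_k$, let $Y_{k,g}$ be the time average of $\frac12+|S(\mathbf x_t)\cap B_k|/6-\mathbf 1\{g\in S(\mathbf x_t)\}$. It lies in $[-\frac12,\frac32]$, so Pinsker's inequality yields

$$\mathbb E_G\,Y_{k,g_k}\ge\mathbb E_{G,k}\,Y_{k,g_k}-\sqrt{2\,\mathrm{KL}(\mathbb P_G\,\|\,\mathbb P_{G,k})}.$$

On every history, the average of $Y_{k,g}$ over $g\in B_k$ is exactly $\frac12$. Averaging over $G$ and $k$, and using Jensen's inequality and (B3), we obtain

$$\mathcal D\ge\frac{\epsilon hnT}{N(L+1)}\Big(\frac12-\sqrt{2\mathcal K}\Big).\tag{B6}$$

Put $\mathcal D_0=\epsilon hnT/(4N(L+1))$. By (B6), $\mathcal K\le1/32$ implies $\mathcal D\ge\mathcal D_0$. By Lemma 3, $\mathcal D_0\gtrsim\epsilon hT/L^3$.

**Part 1.** Choose

$$\epsilon=\frac1{32}\min\Big\{1,\ \frac1h\sqrt{\frac NT},\ \Big(\frac{N^2}{hTH_N}\Big)^{1/3}\Big\}.$$

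If $\mathcal D<\mathcal D_0$, then (B5) gives $\mathcal K\le8\cdot32^{-2}+32^{-3}<1/32$, a contradiction. Hence

$$\mathcal D\gtrsim L^{-3}\min\big\{Th,\ \sqrt{NT},\ (NhT)^{2/3}H_N^{-1/3}\big\}.$$

We have $h\ge v_{j_*}/5$ and $N\ge j_*$. Also $H_N/N\le H_{j_*}/j_*$, so $N^2/H_N\ge j_*^2/H_{j_*}$. The minimum is therefore at least $\Phi_T/5$, and (B1) finishes the proof.

**Part 2.** Choose $\epsilon=\frac1{32}\min\{1,h^{-1}\sqrt{N/T}\}$. For a model-based policy, $\mathcal K\le8\cdot32^{-2}$. Thus $\mathcal D\gtrsim L^{-3}\min\{Th,\sqrt{NT}\}\gtrsim\Psi_T/L^3$, and (B1) applies again. ∎

## C Proof of Theorem 2

We prove the bound $O(L^3\eta T)$ for every $\eta\in[\Phi_T/T,1]$. This gives part 1 directly. For part 2, take $\eta=\Psi_T/T$. Every spot with $v_j>\eta$ then has $\sqrt{jT}\le\Psi_T$, that is, $j\le d$. So $m=m'$, and Algorithm 1 is ordinary Thompson Sampling.

### C.1 Proof of Lemma 2

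If $m=m'$ there is nothing to prove. Otherwise $m=\lceil d\rceil$ and $H_m\ge m\eta\ge\eta^3T$. A middle spot $j$ has $Tv_j>\eta T$ and $\sqrt{jT}>\eta T$. Since $\Phi_T\le\eta T$, the third term in (3) is at most $\eta T$, which means

$$(jv_j)^2\le\eta^3T\,H_j.\tag{C1}$$

It follows that

$$\sqrt{H_j}-\sqrt{H_{j-1}}\le\frac{v_j}{\sqrt{H_j}}\le\frac{\sqrt{H_m}}{j}.$$

The sum of $1/j$ over the middle spots is at most $\log K\le L$. Hence $H_{m'}\le(1+L)^2H_m$.

From (4),

$$\sum_j\pi_{kj}\le\frac{\eta}{2v_k}\le\frac12,\qquad \sum_k\pi_{kj}\le\frac{m\eta}{2Ljv_j}\le\frac12.$$

Every nonnegative matrix with row and column sums at most one is a convex combination of incidence matrices of matchings (Schrijver, 2003, Chapter 18). So the random matching exists. Each spot is unmatched with probability at least $1/2$.

A product in top spot $k$ has $\mathbb E|X_i-x_i|=v_k\sum_j\pi_{kj}\le\eta$. A product in middle spot $j$ has $\mathbb E|X_i-x_i|\le\sum_k\pi_{kj}v_k\le\eta$. Other products do not move.

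Given that $(k,j)$ is matched, the product from spot $j$ has visibility $0$ or $v_k$ with equal probability. Therefore

$$\mathrm{Var}(X_i)\ge\frac14\sum_k\pi_{kj}v_k^2=\frac{\eta H_m}{8Lj}\ge\frac{\eta H_j}{8L(1+L)^2j}\ge\frac{jv_j^2}{8L(1+L)^2d},$$

where the last step uses (C1). ∎

### C.2 Confidence Sets

For a proposal $a=(p,\mathbf x)$, define

$$\Lambda^\theta(a)=\sum_i\lambda_i^\theta(p,x_i),\qquad Q^\theta(a)=\frac{\Lambda^\theta(a)}{1+\Lambda^\theta(a)}.$$

Then $R_\theta(a)=p\,Q^\theta(a)$. We have $\lambda_i^\theta(p,z)\asymp w_i$ and $\Lambda^\theta\lesssim1$.

Let $\mathbb E_a$ denote expectation over the audition $\mathbf X$ generated from $a$. Since $\lambda_i^\theta$ is $O(w_i)$-Lipschitz in $z$, Lemma 2 gives

$$\mathbb E_a\big|Q^\theta(p,\mathbf X)-Q^\theta(a)\big|\lesssim\eta.\tag{C2}$$

Let $\mathcal F_{t-1}$ be generated by the proposals, displayed vectors and choices before round $t$. Put

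$$\phi(p)=(1,p)^\top,\qquad \phi_s=\phi(p_s),\qquad V_t=I+\sum_{s<t}\phi_s\phi_s^\top.$$

Product $i$ is described by $\vartheta_i=(\alpha_i,\beta,\gamma_i)$, which lies in $\Theta_0=[-M,\log W]\times[1/W,W]\times[0,W]$. For $\vartheta=(\alpha,\beta,\gamma)\in\Theta_0$, write $\lambda^\vartheta(p,z)=e^{\alpha-\beta p+\gamma z}$ and $\sigma^\vartheta=\lambda^\vartheta/(1+\lambda^\vartheta)$. By (1), $\sigma^{\vartheta_i}$ is the probability of choosing $i$ given that the choice is $i$ or $0$. Let $\hat\vartheta_{ti}$ maximize over $\Theta_0$ the conditional log-likelihood

$$\mathcal L_{ti}(\vartheta)=\sum_{s<t}\Big[\mathbf 1\{I_s=i\}\log\sigma^\vartheta(p_s,X_{si})+\mathbf 1\{I_s=0\}\log\big(1-\sigma^\vartheta(p_s,X_{si})\big)\Big].$$

Define the squared pseudometric

$$D_{ti}(\vartheta,\vartheta')=\sum_{s<t}\mathbb E_{a_s}\Big(\sqrt{\lambda^\vartheta(p_s,X_i)}-\sqrt{\lambda^{\vartheta'}(p_s,X_i)}\Big)^2.$$

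For a constant $C_0$, let $\mathcal C_t$ be the set of $\theta\in\Theta$ such that

$$D_{ti}(\vartheta_i,\hat\vartheta_{ti})\le C_0L\quad\text{for all }i,\tag{C3}$$

$$\Big\|\sum_{s<t}\phi_s\big(\mathbf 1\{I_s\ne0\}-Q^\theta(a_s)\big)\Big\|_{V_t^{-1}}\le C_0\big(\sqrt L+\sqrt d\big).\tag{C4}$$

This set is compact and is determined by $\mathcal F_{t-1}$.

**Lemma 5.** *There is $C_0=C_0(W,u)$ such that, for any nonanticipating rule for choosing proposals, $\mathbb P_\theta(\theta\notin\mathcal C_t)\le2/T$ for all $\theta\in\Theta$ and $t\le T$.*

*Proof.* Fix $i$ and $\vartheta'\in\Theta_0$. Let $\xi_s$ be the round-$s$ term of $\mathcal L_{ti}(\vartheta')-\mathcal L_{ti}(\vartheta_i)$. Condition on $\mathcal F_{s-1}$, $a_s$ and $\mathbf X_s$, and use primes for quantities computed under $\vartheta'$. Then

$$\mathbb E\,e^{\xi_s/2}=1-\mathbb P(I_s\in\{0,i\})\Big(1-\sqrt{\sigma\sigma'}-\sqrt{(1-\sigma)(1-\sigma')}\Big)\le1-c_1\big(\sqrt\lambda-\sqrt{\lambda'}\big)^2$$

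for some $c_1\gtrsim1$. To see the inequality, note that $\mathbb P(I_s=0)\gtrsim1$ and that the bracket is at least $\frac12(\sqrt\sigma-\sqrt{\sigma'})^2$. Moreover, the derivative of $\sqrt\sigma$ with respect to $\sqrt\lambda$ is $(1+\lambda)^{-3/2}\gtrsim1$.

Averaging over $\mathbf X_s$ shows that

$$\exp\Big(\tfrac12\big[\mathcal L_{ti}(\vartheta')-\mathcal L_{ti}(\vartheta_i)\big]+c_1D_{ti}(\vartheta_i,\vartheta')\Big)$$

is a supermartingale starting at one. Its exponent is $O(T)$-Lipschitz in $\vartheta'$, and $\Theta_0$ has a $1/T$-net of size $O(MT^3)$. Apply Markov's inequality and a union bound over the net and over $i$. With probability at least $1-1/T$, the exponent is at most $O(L)$ for all $i$ and all $\vartheta'\in\Theta_0$. Taking $\vartheta'=\hat\vartheta_{ti}$ gives (C3).

For (C4), write $\mathbf 1\{I_s\ne0\}-Q^\theta(a_s)=\nu_s+y_s$, where $y_s$ is the conditional mean given $\mathcal F_{s-1}$ and $a_s$. By (C2), $|y_s|\lesssim\eta$. Hence

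$$\Big\|\sum_{s<t}\phi_sy_s\Big\|_{V_t^{-1}}\le\Big(\sum_{s<t}y_s^2\Big)^{1/2}\lesssim\sqrt d.$$

Theorem 1 of Abbasi-Yadkori et al. (2011) states that, for predictable $\phi_s$ and conditionally centered $1$-subgaussian $\nu_s$, with probability at least $1-\delta$,

$$\Big\|\sum_{s<t}\phi_s\nu_s\Big\|_{V_t^{-1}}^2\le2\log\big(\det(V_t)^{1/2}/\delta\big)\quad\text{for all }t.$$

With $\delta=1/T$ the right side is $O(L)$, which proves (C4). ∎

### C.3 Width of the Confidence Set

Let $\Sigma_{si}=\mathbb E_{a_s}[\psi\psi^\top]$ with $\psi=(1,p_s,X_i)^\top$, and let $V_{ti}=I+\sum_{s<t}\Sigma_{si}$. For a parameter $\theta$ with weights $w_i$, define

$$\omega_t^2=\|\phi_t\|_{V_t^{-1}}^2+\sum_iw_i\,\mathrm{tr}\big(V_{ti}^{-1}\Sigma_{ti}\big)+\frac1t.$$

For $V\succeq I$ and $\Sigma\succeq0$ of bounded trace,

$$\mathrm{tr}(V^{-1}\Sigma)\lesssim\log\big(1+\mathrm{tr}(V^{-1}\Sigma)\big)\le\log\det(V+\Sigma)-\log\det V.$$

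Telescoping and using $\sum_iw_i\le W$, we obtain on every history

$$\sum_{t\le T}\omega_t^2\lesssim L.\tag{C5}$$

**Lemma 6.** *If $\theta,\theta'\in\mathcal C_t$, then $|R_{\theta'}(a_t)-R_\theta(a_t)|\lesssim L^{5/2}\sqrt d\,\omega_t+\eta$.*

*Proof.* Put $e_i=\lambda_i^{\theta'}-\lambda_i^\theta$ and $\bar w_i=w_i+w_i'$, so that $\sum_i\bar w_i\le2W$. For a proposal $a=(p,\mathbf x)$, define

$$e(a)=\sum_ie_i(p,x_i),\qquad \mathcal E_i(a)=\mathbb E_a\,e_i(p,X_i)^2,\qquad \mathcal E(a)=\sum_i\mathcal E_i(a).$$

Let $U(a)$ be the set of products that hold top spots in $a$. Then $|U(a)|\le m\le2d$. Since $|R_{\theta'}(a)-R_\theta(a)|\le u|e(a)|$, it suffices to bound $|e(a_t)|$.

**Step 1: Linearization.** The identity $e^{y'}-e^y=(y'-y)\int_0^1e^{\tau y'+(1-\tau)y}\,d\tau$ gives

$$e_i(p,z)=\chi_i(p,z)\,\langle\zeta_i,(1,p,z)\rangle,\tag{C6}$$

where

$$\zeta_i=(\alpha_i'-\alpha_i,\ \beta-\beta',\ \gamma_i'-\gamma_i)\int_0^1e^{\tau\alpha_i'+(1-\tau)\alpha_i}\,d\tau.$$

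The function $\chi_i$ is a fixed weighted average of functions $e^{-\tilde\beta p+\tilde\gamma z}$ with $\tilde\beta,\tilde\gamma\in[0,W]$. So $\chi_i\asymp1$, and $\chi_i$ is $O(1)$-Lipschitz. Evaluating (C6) at $(0,0)$, $(1,0)$ and $(0,1)$ shows that $\|\zeta_i\|\lesssim\bar w_i$. It also follows from (C6) that

$$|e_i(p,z)-e_i(p,0)|\lesssim z\big(|\zeta_{i3}|+|e_i(p,z)|\big).\tag{C7}$$

**Step 2: Individual products.** By (C3) and the triangle inequality, $D_{ti}(\vartheta_i,\vartheta_i')\le4C_0L$. Since $e_i^2\lesssim\bar w_i\big(\sqrt{\lambda_i^{\theta'}}-\sqrt{\lambda_i^\theta}\big)^2$, we get

$$\sum_{s<t}\mathcal E_i(a_s)\lesssim L\bar w_i,\qquad\text{and hence}\qquad\|\zeta_i\|_{V_{ti}}^2\lesssim L\bar w_i.\tag{C8}$$

Choose a constant $C_1$ such that $w_i'>C_1w_i$ implies $\lambda_i^{\theta'}\ge4\lambda_i^\theta$ everywhere. There are two cases.

- If $w_i'\le C_1w_i$, then (C8) gives $\mathcal E_i(a_t)\lesssim\zeta_i^\top\Sigma_{ti}\zeta_i\lesssim Lw_i\,\mathrm{tr}(V_{ti}^{-1}\Sigma_{ti})$.
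- Otherwise $(t-1)w_i'\lesssim D_{ti}(\vartheta_i,\vartheta_i')\lesssim L$. Together with $w_i'\le W$, this gives $\mathcal E_i(a_t)\lesssim(w_i')^2\lesssim Lw_i'/t$.

Summing over $i$,

$$\mathcal E(a_t)\lesssim L\,\omega_t^2.\tag{C9}$$

Now take any proposal $a$. Lemma 2 gives $e_i(p,x_i)^2\le2\mathcal E_i(a)$, and (C6) gives $\zeta_{i3}^2\,\mathrm{Var}(X_i)\lesssim\mathcal E_i(a)$. Combine these with (C7), the bound $\mathrm{Var}(X_i)\le1$, and the variance bound in Lemma 2. For $i\notin U(a)$ we obtain

$$\big(e_i(p,x_i)-e_i(p,0)\big)^2\lesssim\begin{cases}L^3\,(d/j)\,\mathcal E_i(a)&\text{if $i$ holds middle spot }j,\\ \eta^2\bar w_i^2&\text{otherwise.}\end{cases}\tag{C10}$$

The second case uses $x_i\le\eta$. Middle spots have $j>d$, so in both cases

$$e_i(p,0)^2\lesssim L^3\mathcal E_i(a)+\eta^2\bar w_i^2\qquad\text{for }i\notin U(a).\tag{C11}$$

**Step 3: The exceptional products.** Define

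$$\ell_i=\sum_{s<t:\ i\in U(a_s)}\|\phi_s\|_{V_t^{-1}}^2,\qquad A=\{i:\ \ell_i>1/2\ \text{ or }\ \bar w_i>1/d\}.$$

Because $\sum_{s<t}\|\phi_s\|^2_{V_t^{-1}}\le2$, we have $\sum_i\ell_i\le2m$. Thus $|A|\le4m+2Wd\lesssim d$.

Fix $i\notin A$. The bound $\ell_i\le1/2$ implies $\sum_{s<t:\,i\in U(a_s)}\phi_s\phi_s^\top\preceq V_t/2$. Equivalently,

$$V_t\preceq2\Big(I+\sum_{s<t:\ i\notin U(a_s)}\phi_s\phi_s^\top\Big).$$

Apply this to $\zeta_i^0=(\zeta_{i1},\zeta_{i2})$ and use (C6), (C11) and (C8):

$$\|\zeta_i^0\|_{V_t}^2\lesssim\bar w_i^2+\sum_{s<t:\ i\notin U(a_s)}e_i(p_s,0)^2\lesssim L^4\bar w_i+d\,\bar w_i^2\lesssim L^4\bar w_i.$$

By Cauchy–Schwarz, for every $p\in[0,u]$,

$$\sum_{i\notin A}e_i(p,0)^2\lesssim L^4\,\|\phi(p)\|_{V_t^{-1}}^2.\tag{C12}$$

**Step 4: Pooling the other products.** Let $g(p)=\sum_{i\notin A}e_i(p,0)$ and $\varrho(a)=e(a)-g(p)$. Then

$$\varrho(a)=\sum_{i\in A\cup U(a)}e_i(p,x_i)\ -\sum_{i\in U(a)\setminus A}e_i(p,0)\ +\sum_{i\notin A\cup U(a)}\big[e_i(p,x_i)-e_i(p,0)\big].$$

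The first sum has $O(d)$ terms, so it is $O(\sqrt{d\,\mathcal E(a)})$ by Cauchy–Schwarz. The second is $O(L^2\sqrt d\,\|\phi(p)\|_{V_t^{-1}})$ by (C12). In the third, (C10) and $\sum_{m<j\le m'}1/j\le L$ show that the middle spots contribute $O(L^2\sqrt{d\,\mathcal E(a)})$. The remaining products contribute $O(\eta\sum_i\bar w_i)=O(\eta)$. Therefore, for every proposal $a$,

$$|\varrho(a)|\lesssim L^2\sqrt d\,\Big(\sqrt{\mathcal E(a)}+\|\phi(p)\|_{V_t^{-1}}\Big)+\eta.\tag{C13}$$

By (C8), $\sum_{s<t}\mathcal E(a_s)\lesssim L$. Squaring (C13) and summing over past proposals gives

$$\sum_{s<t}\varrho(a_s)^2\lesssim L^5d.\tag{C14}$$

**Step 5: The pooled term.** Because the price sensitivity is common,

$$g(p)=\Big(\sum_{i\notin A}w_i'\Big)e^{-\beta'p}-\Big(\sum_{i\notin A}w_i\Big)e^{-\beta p}.$$

As in Step 1, $g(p)=\chi(p)\langle\zeta,\phi(p)\rangle$ for some $\chi\asymp1$ and some $\zeta\in\mathbb R^2$ with $\|\zeta\|\lesssim1$. If $A$ contains every product, take $\zeta=0$.

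We have $Q^{\theta'}(a_s)-Q^\theta(a_s)=k_s\,e(a_s)$, where $k_s=[(1+\Lambda^\theta(a_s))(1+\Lambda^{\theta'}(a_s))]^{-1}\asymp1$. Applying (C4) to both parameters gives

$$\Big\|\sum_{s<t}k_s\phi_s\big(g(p_s)+\varrho(a_s)\big)\Big\|_{V_t^{-1}}\lesssim\sqrt L+\sqrt d.$$

Take the inner product of this sum with $\zeta$, and use Cauchy–Schwarz and (C14):

$$\sum_{s<t}\langle\zeta,\phi_s\rangle^2\lesssim\|\zeta\|_{V_t}\Big(\sqrt L+\sqrt d+L^{5/2}\sqrt d\Big).$$

Also $\|\zeta\|^2\lesssim\|\zeta\|\le\|\zeta\|_{V_t}$. Adding the two inequalities yields $\|\zeta\|_{V_t}\lesssim L^{5/2}\sqrt d$. Hence $|g(p_t)|\lesssim L^{5/2}\sqrt d\,\omega_t$.

By (C13) and (C9), $|\varrho(a_t)|\lesssim L^{5/2}\sqrt d\,\omega_t+\eta$. Since $e(a_t)=g(p_t)+\varrho(a_t)$, the lemma follows. ∎

### C.4 Bounding the Regret

By (C2), displaying $\mathbf X_t$ in place of the proposal changes expected profit by $O(\eta)$ per round. It remains to bound the regret of the proposals.

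**Parts 1 and 2.** Given $\mathcal F_{t-1}$, the sample $\theta_t$ and the true parameter $\theta$ have the same law. This has two consequences. First, $\mathbb E\,R_\theta^*=\mathbb E\,R_{\theta_t}(a_t)$. Second, $\mathbb P(\theta_t\notin\mathcal C_t)=\mathbb P(\theta\notin\mathcal C_t)\le2/T$ by Lemma 5. Profits lie in $[0,u]$, so Lemma 6, Cauchy–Schwarz and (C5) give

$$\sum_{t\le T}\mathbb E\big[R_\theta^*-R_\theta(a_t)\big]=\sum_{t\le T}\mathbb E\big[R_{\theta_t}(a_t)-R_\theta(a_t)\big]\lesssim1+\eta T+L^{5/2}\sqrt d\,\sqrt{TL}\lesssim L^3\eta T.$$

**Part 3.** In step 1 of Algorithm 1, let $\theta_t$ instead maximize $R^*_{\theta'}$ over $\theta'\in\mathcal C_t$. If $\mathcal C_t$ is empty, use any parameter in $\Theta$. Whenever $\theta\in\mathcal C_t$, we have $R_\theta^*\le R_{\theta_t}(a_t)$. Lemmas 5 and 6 then give the same bound for each fixed $\theta$. ∎

## D Proofs for Section 5

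We use the identity

$$\frac{(jv_jT)^{2/3}}{H_j^{1/3}}=\Big(\frac{jv_j}{H_j}\Big)^{1/3}(Tv_j)^{1/3}\big(\sqrt{jT}\big)^{2/3}.\tag{D1}$$

The last two factors form a weighted geometric mean of the first two terms in (3).

**Corollary 1.** Here $H_j=jv_j$. By (D1), the third term in (3) is never below the smaller of the other two. The maximum is attained at $j=J$. ∎

**Corollary 2.** The decreasing term $Tj^{-q}$ meets the increasing term $\sqrt{jT}$ at $j=T^{1/(1+2q)}\le J$. Rounding $j$ changes only constants, so $\Psi_T$ has order $T^{(1+q)/(1+2q)}$.

If $q\le1$, then $kv_k\le jv_j$ for $k\le j$. Hence $H_j\le(1+L)jv_j$, and (D1) gives $\Phi_T\ge(1+L)^{-1/3}\Psi_T$.

If $q>1$, then $H_j$ is bounded. The third term has order $j^{2(1-q)/3}T^{2/3}$, which is decreasing in $j$. It meets $\sqrt{jT}$ at $j=T^{1/(4q-1)}\le J$, where both equal $T^{2q/(4q-1)}$. The first term there is $T^{(3q-1)/(4q-1)}$, which is at least as large. So $\Phi_T$ has order $T^{2q/(4q-1)}$. Theorems 1 and 2 now give the table. ∎

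**Corollary 3.** Suppose $\Psi_T>\Phi_T$. Let $j$ attain $\Psi_T$, and take $\eta=\Phi_T/T$. Then $v_j\ge\Psi_T/T>\eta$ and $j\ge\Psi_T^2/T>d$. So $j\le m'$, and the derivation of (C1) applies to $j$. By Lemma 2, $H_j\le(1+L)^2H_m\lesssim L^2d$. Therefore

$$\frac{\Psi_T^6}{T^4}\le(jv_j)^2\lesssim L^2\eta^3T\,d=\frac{L^2\Phi_T^5}{T^3}.$$

Since $\Phi_T\ge\sqrt T$, this gives $\Psi_T^6\lesssim L^2\sqrt T\,\Phi_T^6$, which is the first claim.

In the example, $Tv_j=k^{7/2}$ for $2\le j\le k$, and $\sqrt{jT}\le k^{7/2}$ with equality at $j=k$. So $\Psi_T=k^{7/2}=T^{7/12}$. For $2\le j\le k$, the third term in (3) is at most $(k\cdot k^{7/2})^{2/3}=k^3$. For $j=1$ the minimum equals $k^3$. So $\Phi_T=k^3=T^{1/2}$. ∎
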